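# Sharp Error Rates for Kernel Variable Selection via Amalgamation with Any Number of Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Ahn and Park (2023) select $m$ of the $d+1$ components of a composition by amalgamating the others and minimizing the trace of a regularized conditional covariance operator. They prove that the empirical minimum converges to the population minimum when $d$ and $m$ are fixed and the regularization parameter $\epsilon$ vanishes more slowly than $n^{-1/2}$. We determine the worst-case error in this theorem up to constant factors, simultaneously in $n$, $\epsilon$, $m$ and $d\ge 6m$, for a class of radial kernels that includes the Gaussian and Laplace kernels. This gives a necessary and sufficient condition for uniform consistency, which can be met however fast $d$ grows. With $\epsilon=\sqrt{m/n}$, the selected set has regret of order at most $\sqrt{m/n}$, with no dependence on $d$ and no logarithmic factor, and this rate is minimax optimal. The proofs use the sum-to-one constraint to describe any amalgamation through $2m$ observations.

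## 1. Introduction

A composition records how a whole is divided among $d+1$ parts. It is a point of the simplex

$$\Delta^d=\Big\{x\in[0,1]^{d+1}:\ x_0+\dots+x_d=1\Big\}.$$

In microbiome studies the parts are taxa. They greatly outnumber the subjects, and most are absent from any given subject. A selection method for such data should tolerate zeros, and its guarantees should remain informative when $d$ is large.

The method of Park et al. (2023) meets the first requirement. It keeps a set $S$ of at most $m$ components, merges the rest into one, and scores the resulting composition $X_S$ by $T(S)=\mathrm{Tr}(\Sigma_{YY|X_S})$. The selected set $\hat S$ minimizes an estimate $\hat T(S)$ computed from $n$ observations with regularization parameter $\epsilon$. Their Theorem 7 states that, for a fixed distribution,

$$\epsilon\to0\ \text{ and }\ n^{1/2}\epsilon\to\infty\quad\Longrightarrow\quad \hat T(\hat S)\to T^*:=\min_{|S|\le m}T(S)\ \text{ in probability}. \tag{1}$$

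The proof treats the candidate sets one at a time, so it requires $d$ and $m$ to be fixed. The theorem gives no rate and does not say whether its condition on $\epsilon$ is needed.

### 1.1. Our Contributions

We leave the estimator unchanged and find the exact order of the error in (1). Over bounded responses whose optimal regression function has RKHS norm at most one, the worst-case value of $\mathbb E|\hat T(\hat S)-T^*|$ is of order $\min\{1,r\}$, where

$$r=\epsilon+\frac{D_m(\epsilon)}{n}+\sqrt{\frac mn\,\log\Big(e+\min\Big\{\frac dm,\ \frac{\sqrt{m/n}}{\epsilon}\Big\}\Big)} . \tag{2}$$

Here $D_m(\epsilon)\le1/\epsilon$ is the maximum effective dimension of the kernel on $\Delta^m$. The law of $X$ is unrestricted. This result, Theorem 3, has three consequences.

- Condition (1) can be replaced by a necessary and sufficient one, in which $d$ may grow at any speed and $m$ may be any $o(n)$ (Corollary 4).
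- The choice $\epsilon=\sqrt{m/n}$ gives regret $\mathbb E\,T(\hat S)-T^*\le C\sqrt{m/n}$ for every $d$. We show that no selection rule has a better rate (Theorem 5). Condition (1) excludes this choice.
- For the Gaussian kernel and fixed $m\ge2$, the exact range is $\epsilon\to0$ with $\log(1/\epsilon)=o(n^{1/m}\log n)$, whatever $d$ is. For smaller $\epsilon$ the method can select pure noise (Section 5).

Sections 2 and 3 prepare the tools, and Section 4 states the main results. All proofs are in the appendix.

### 1.2. Related Works

**Consistency of kernel selection and reduction.** The condition in (1) comes from Fukumizu et al. (2009). For Euclidean feature selection in fixed dimension, Chen et al. (2017, Theorem 5) state consistency under $\epsilon\to0$ and $n\epsilon\to\infty$. Park et al. (2025) extend the compositional method to column-stochastic reductions and prove its consistency. Finite-sample results exist for related procedures. Ruan et al. (2021) analyze gradient descent on feature weights. Huang et al. (2025) bound the excess risk of kernel ridge regression with a learned linear map, with polynomial dependence on the ambient dimension. We know of no earlier matching upper and lower bounds for (1), and of no guarantee for this method that is free of $d$.

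**The cost of searching over subsets.** In Euclidean nonparametric regression, recovering $m$ variables out of $d$ requires a sample size of order at least $m\log(d/m)$ (Comminges & Dalalyan, 2012). On the simplex, few components can be large, and a function of moderate norm barely responds to the small ones. Norm constraints are well known to remove the dimension from bounds for linear classes (Zhang, 2002). Here each subset has its own RKHS, and $\epsilon$ may be exponentially small, so a different argument is needed.

**Tools from earlier work.** We use the union bound for sample compression (Littlestone & Warmuth, 1986), chaining (Dudley, 1967), and a negative quadratic offset as in Liang et al. (2015). One lower bound uses the optimal design argument of Kiefer & Wolfowitz (1960); see Camilleri et al. (2021) for regularized designs in an RKHS. The maximum effective dimension is studied by Janz et al. (2026). We claim no novelty for its order in fixed dimension, which we rederive in the form that Section 5 needs.

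## 2. Compressing an Amalgamation

For $S\subseteq\{0,\dots,d\}$ and $x\in\Delta^d$, let $x_S\in\Delta^{d+1}$ be the lifted amalgamation of Park et al. (2023). For $j\le d$, its $j$th coordinate is $x_j$ if $j\in S$ and $0$ otherwise. Its last coordinate is $\sum_{j\notin S}x_j$. If $U\subseteq S$, then $x_U$ is a function of $x_S$, and

$$\|x_S-x_U\|\le\sqrt2\sum_{j\in S\setminus U}x_j. \tag{3}$$

This suggests discarding the components with small mean, but a toy example shows that this is not enough. Let $X$ be a uniformly chosen vertex of $\Delta^d$, with $d$ far larger than $n$. Every component has negligible mean. Even so, a set of $m$ components chosen after seeing the data can isolate $m$ observations, whose responses can then be fitted almost exactly.

The next lemma shows that setting aside $2m$ observations is enough, at any precision. These observations also identify the components that matter.

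**Lemma 1.** *Let $x_1,\dots,x_n\in\Delta^d$, $n\ge2m$ and $0<\delta\le1$. For $I\subseteq\{1,\dots,n\}$, put*

$$H(I)=\Big\{j:\ \sum_{i\in I}x_{ij}\ge\delta\Big\},\qquad\text{so that }\ |H(I)|\le|I|/\delta .$$

*For every $S$ with $|S|\le m$, there is an $I$ with $|I|=2m$ such that*

$$\sum_{j\in S\setminus H(I)}x_{ij}\le\delta\qquad\text{for all }i\notin I .$$

A set with at most $N$ elements, where $N\ge m$, has at most $(eN/m)^m$ subsets of size at most $m$. Hence the number of pairs $(I,U)$ with $|I|=2m$, $U\subseteq H(I)$ and $|U|\le m$ is at most

$$\Big(\frac{en}{2m}\Big)^{2m}\Big(\frac{2e}{\delta}\Big)^m, \tag{4}$$

which does not involve $d$.

## 3. The Conditional Covariance Criterion

Throughout, $n\ge2$, $1\le m\le d$ and $0<\epsilon\le1$. The observations $(X_i,Y_i)$ are i.i.d. with law $P$ and empirical law $P_n$. We write $Pf$ for an expectation and $\|\cdot\|_P$ for the $L^2(P)$ norm.

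### 3.1. Kernels

We identify the response with its feature vector $k_{\mathcal Y}(\cdot,Y)$. Thus $Y$ takes values in a separable Hilbert space $\mathcal G\ne\{0\}$, and the moment assumption of Park et al. (2023) reads $\mathbb E\|Y\|^2<\infty$. The delta and Gaussian response kernels give $\|Y\|=1$.

**Definition 2.** The kernel $k_{\mathcal X}(x,x')=\phi(\|x-x'\|)$ is *admissible* if $\phi(t)=\int e^{-\lambda t^2}\pi(d\lambda)$ for a probability measure $\pi$ on $(0,\infty)$, and $1-\phi(t)\le L_0t^{2\alpha}$ for some $L_0>0$, some $\alpha\in(0,1/2]$ and all $t\ge0$.

Gaussian, Matérn (including Laplace) and rational quadratic kernels are admissible. Admissible kernels are universal (Micchelli et al., 2006). Unless stated otherwise, the kernel is admissible, and $c,C$ denote positive constants that depend only on $\phi$ and may change from line to line.

Let $\Phi$ be the feature map into $\mathcal H_{\mathcal X}$, and put $\Phi_S(x)=\Phi(x_S)$. Then $\|\Phi_S(x)\|=1$. By (3), there is a constant $L\ge1$ such that

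$$\|\Phi_S(x)-\Phi_U(x)\|\le L\Big(\sum_{j\in S\setminus U}x_j\Big)^{\alpha}\qquad\text{for }U\subseteq S. \tag{5}$$

The *maximum effective dimension* is

$$D_m(\epsilon)=\max_{|S|\le m}\ \sup_Q\ \mathrm{Tr}\big(\Sigma_{Q,S}(\Sigma_{Q,S}+\epsilon)^{-1}\big),\qquad \Sigma_{Q,S}=\mathbb E_Q[\Phi_S\otimes\Phi_S],$$

where $Q$ ranges over all laws on $\Delta^d$. The range of $x\mapsto x_S$ is isometric to $\Delta^{|S|}$, so $D_m(\epsilon)$ does not depend on $d$. Also $D_m(\epsilon)\le1/\epsilon$.

### 3.2. Ridge Regression Form

Let $\mu_S(X)=\mathbb E[Y|X_S]$. For a universal kernel, the quadratic form of $\Sigma_{YY|X_S}$ is the expected conditional variance (Fukumizu et al., 2009; Park et al., 2023, Proposition 2 and Lemma 3). Summing over an orthonormal basis gives

$$T(S)=P\ell_S,\qquad \ell_S=\|Y-\mu_S(X)\|^2 .$$

In particular, $T(S)\le T(U)$ when $U\subseteq S$. The excess $T(S)-\mathrm{Tr}(\Sigma_{YY|X})$ equals $\mathbb E\|\mathbb E[Y|X]-\mathbb E[Y|X_S]\|^2$. For a characteristic response kernel, it vanishes exactly when $X_S$ is a sufficient dimension reduction.

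Let $\mathbb H$ be the centering matrix and $G_S$ the centered Gram matrix of the amalgamated sample. Put $M_S=n\epsilon\,\mathbb H(G_S+n\epsilon)^{-1}\mathbb H$. For $y\in\mathcal G^n$, the ridge regression formula reads

$$\frac1n\langle y,M_Sy\rangle=\min_{b,F}\ \frac1n\sum_{i=1}^n\|y_i-b-F\Phi_S(X_i)\|^2+\epsilon\|F\|^2 . \tag{6}$$

Here $b\in\mathcal G$, the operator $F$ maps $\mathcal H_{\mathcal X}$ to $\mathcal G$, and $\|F\|$ is its Hilbert–Schmidt norm.

At $y_i=Y_i$, (6) equals the criterion $\hat T(S)=\epsilon\,\mathrm{Tr}(G_Y(G_S+n\epsilon)^{-1})$ of Park et al. (2023), where $G_Y$ is the centered Gram matrix of the responses. Park et al. (2025) also use this link with ridge regression. We let $\hat S$ be any measurable minimizer of $\hat T$ over $|S|\le m$.

## 4. Main Results

### 4.1. The Exact Order of the Error

Define the approximation error

$$\mathcal A(\epsilon)=\min_{|S|\le m}\ \inf_{b,F}\Big\{P\|Y-b-F\Phi_S\|^2+\epsilon\|F\|^2\Big\}-T^* .$$

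For a fixed law and fixed $m$, universality gives $\mathcal A(\epsilon)\to0$ as $\epsilon\to0$.

Let $\mathcal P=\mathcal P_{d,m}$ be the class of laws on $\Delta^d\times\mathcal G$ with $\|Y\|\le1$ for which some set $S^*$ attaining $T^*$ satisfies $\mu_{S^*}=b+F\Phi_{S^*}$ almost surely, with $\|F\|\le1$. On this class $\mathcal A(\epsilon)\le\epsilon$. Nothing is assumed about the law of $X$ or about the other regression functions $\mu_S$, and $S^*$ need not be sufficient.

**Theorem 3.** *Let $r$ be given by (2).*

*(a) For every law with $\|Y\|\le1$,*

$$\mathbb E\big|\hat T(\hat S)-T^*\big|+\mathbb E\big[T(\hat S)-T^*\big]\le2\mathcal A(\epsilon)+Cr .$$

*(b) If $d\ge6m$, then*

$$c\min\{1,r\}\ \le\ \sup_{P\in\mathcal P}\mathbb E\big|\hat T(\hat S)-T^*\big|\ \le\ C\min\{1,r\}.$$

The three terms of $r$ are the bias of the penalty, the overfitting within one set, and the cost of the search. The last term stops growing with $d$ once $d/m$ exceeds $\sqrt{m/n}/\epsilon$. The lower bound uses only real responses with two values.

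### 4.2. A Necessary and Sufficient Condition for Consistency

Now let $d$, $m$, $\epsilon$ and the law all depend on $n$, and consider the condition

$$\epsilon\to0,\qquad D_m(\epsilon)=o(n),\qquad m\log\big(e+\min\{d/m,\,1/\epsilon\}\big)=o(n). \tag{7}$$

**Corollary 4.**

*(a) Suppose that (7) holds, that $\|Y\|^2$ is uniformly integrable along the sequence of laws, and that $\mathcal A(\epsilon)\to0$. Then $\hat T(\hat S)-T^*$ and $T(\hat S)-T^*$ tend to zero in mean. If $d$ is fixed, this holds for every universal kernel on $\Delta^{d+1}$.*

*(b) If $d\ge6m$, then $\hat T(\hat S)-T^*\to0$ in probability, uniformly over $\mathcal P$, if and only if (7) holds.*

Part (a) contains (1) with no added assumption. For a fixed law and fixed $m$, its second and third hypotheses are automatic, and $D_m(\epsilon)=O(1/\epsilon)$ for any bounded kernel.

### 4.3. Optimal Regularization

The quality of the selected variables is measured by the regret $T(\hat S)-T^*$. If some set of size at most $m$ is sufficient, the regret is the mean squared kernel distance between the conditional laws of the response given $X$ and given $X_{\hat S}$.

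**Theorem 5.** *Let $m\le n$ and $\epsilon=\sqrt{m/n}$. For every $d$,*

$$\sup_{P\in\mathcal P}\mathbb E\big[T(\hat S)-T^*\big]\le C\sqrt{m/n}.$$

*If $d\ge6m$, then every rule $\tilde S$ that selects at most $m$ components from the data satisfies*

$$\sup_{P\in\mathcal P}\mathbb E\big[T(\tilde S)-T^*\big]\ge c\sqrt{m/n}.$$

When $d/m\to\infty$ and $m/n\to0$, formula (2) also shows that $r$ is of order $\sqrt{m/n}$ only if $\epsilon$ is of that order.

## 5. Examples

### 5.1. Explicit Ranges of the Regularization Parameter

**Corollary 6.** *Suppose that $\epsilon\to0$, and let $d\ge m$ be any sequence. In each row below, (7) is equivalent to the condition in the last column.*

| Kernel | Number of selected components | Condition |
|---|---|---|
| Gaussian | fixed $m\ge2$ | $\log(1/\epsilon)=o(n^{1/m}\log n)$ |
| Matérn with smoothness $\nu$ (Laplace: $\nu=1/2$) | fixed $m\ge1$ | $n^{1+2\nu/m}\epsilon\to\infty$ |
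| Any admissible kernel | $n^{\zeta}\le m\le n^{1-\zeta}$ for some $\zeta>0$ | $n\epsilon\to\infty$ |

Thus the condition $n\epsilon\to\infty$ of Chen et al. (2017) is stronger than necessary in the first two rows. It becomes exact when $m$ grows polynomially.

### 5.2. Selection Below the Threshold

Corollary 4(b) concerns the value of the criterion. Outside the first two ranges above, the selection itself fails, even for a single law in fixed dimension.

**Proposition 7.** *Use a Gaussian or Matérn kernel, and fix $m$ and $d\ge3m$. Suppose that $\epsilon\to0$ and $D_m(\epsilon)\ne o(n)$. Then there is a law with $Y\in\{-1,1\}$ such that $Y$ depends on $X$, some set of size $m$ is sufficient, and*

$$\limsup_{n\to\infty}\ \mathbb P\big(\hat S\in\{S:\ X_S\perp\!\!\!\perp Y\}\big)>0 .$$

## 6. Conclusion and Future Works

We have found the worst-case order of the error in the consistency theorem for kernel variable selection via amalgamation. With suitable regularization, the method attains the minimax regret $\sqrt{m/n}$ for any number of components.

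Like (1), our results concern the global minimizer of the discrete objective with a fixed kernel. They do not cover the gradient algorithm for the relaxed objective, or a bandwidth chosen from the data. It would also be useful to know the exact order of the regret for values of $\epsilon$ other than the one in Theorem 5.

## Appendix

## A. Proof of Results

We write $\gamma=\sqrt{m/n}$ and $D=D_m(\epsilon)$.

### A.1. Proof of Lemma 1

Start with $I=\emptyset$. While some $i\notin I$ violates the desired inequality, add it to $I$. The potential

$$\sum_{j\in S}\min\Big\{\delta,\ \sum_{i\in I}x_{ij}\Big\}$$

is nondecreasing and at most $m\delta$. Each step either moves an element of $S$ into $H(I)$ or raises the potential by more than $\delta$. There are at most $m$ steps of each kind, so the process stops with $|I|\le2m$. Add arbitrary indices until $|I|=2m$. This only enlarges $H(I)$, so the inequality is preserved. □

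### A.2. Proof of Theorem 3(a)

The proof rests on a one-sided uniform bound for

$$\Omega=\max_{|S|\le m}\big(T(S)-\hat T(S)\big)_+ .$$

**Proposition 8.** *If $\|Y\|\le1$, then*

$$\mathbb E\Omega\le C\Big(\frac Dn+\gamma\sqrt{\log\big(e+\min\{d/m,\gamma/\epsilon\}\big)}\Big).$$

*Proof of Theorem 3(a) from Proposition 8.* Put $V=\hat T(\hat S)-T^*$. Inserting deterministic $S,b,F$ in (6) gives $\mathbb EV\le\mathcal A(\epsilon)$. Moreover,

$$V\ge T(\hat S)-T^*-\Omega\ge-\Omega .$$

Hence $\mathbb E[T(\hat S)-T^*]\le\mathcal A(\epsilon)+\mathbb E\Omega$ and $\mathbb E|V|\le\mathcal A(\epsilon)+2\mathbb E\Omega$. □

We first treat a single set $U$. Let $\hat B(U)$ be the value of (6) for the set $U$ at $y_i=\mu_U(X_i)$.

**Lemma 9.** *Let $\|Y\|\le1$ and $t\ge1$, and let the kernel be arbitrary. Suppose that $\mathrm{Tr}(G_U(G_U+n\epsilon)^{-1})\le N$ almost surely. With probability at least $1-2e^{-t}$,*

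$$\hat T(U)\ge P_n\ell_U+\tfrac12\hat B(U)-\frac{8N+28t}{n}.$$

*For $|U|\le m$, one may take $N=D$.*

*Proof.* The last claim follows by taking $Q$ to be the empirical law, because centering does not increase the ordered eigenvalues of a Gram matrix.

Condition on $(X_1)_U,\dots,(X_n)_U$. Put $\mu_i=\mu_U(X_i)$, $\xi_i=Y_i-\mu_i$, $M=M_U$ and $W=\mathrm{Id}-M$. The $\xi_i$ are independent and centered. We have $0\preceq W\preceq\mathrm{Id}$ and $\mathrm{Tr}\,W\le N+1$. By (6),

$$n\hat T(U)=nP_n\ell_U-\langle\xi,W\xi\rangle+2\langle\xi,M\mu\rangle+n\hat B(U). \tag{8}$$

Since $\|Y_i\|\le1$, Hoeffding's lemma gives

$$\mathbb Ee^{-\langle\xi,M\mu\rangle/2}\le e^{\|M\mu\|^2/8}\le e^{n\hat B(U)/8}.$$

So $2\langle\xi,M\mu\rangle\ge-n\hat B(U)/2-4t$ with probability at least $1-e^{-t}$.

For the quadratic term we use Gaussian linearization, as in Hsu et al. (2012). Let $Y_i'$ be conditionally independent copies of the $Y_i$, and put

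$$\tilde W_{ij}=W_{ij}\langle Y_i-Y_i',\,Y_j-Y_j'\rangle .$$

Then $0\preceq\tilde W\preceq4\,\mathrm{Id}$ and $\mathrm{Tr}\,\tilde W\le4\,\mathrm{Tr}\,W$. Let $\sigma$ be a vector of independent uniform signs and $g$ a standard Gaussian vector. Jensen's inequality and symmetry give the first step in

$$\begin{aligned}\mathbb Ee^{\langle\xi,W\xi\rangle/16}&\le\mathbb Ee^{\sigma^\top\tilde W\sigma/16}=\mathbb Ee^{g^\top\tilde W^{1/2}\sigma/\sqrt8}\le\mathbb Ee^{g^\top\tilde Wg/16}\\&=\mathbb E\det(\mathrm{Id}-\tilde W/8)^{-1/2}\le e^{\mathrm{Tr}\,W/2}.\end{aligned}$$

The last step uses $-\frac12\log(1-x)\le x$ on $[0,1/2]$. Thus $\langle\xi,W\xi\rangle\le8(N+1)+16t$ with probability at least $1-e^{-t}$. Substitute both bounds in (8). □

*Proof of Proposition 8.* We have $0\le T,\hat T,\Omega\le1$ and $0\le\ell_U\le4$. Also $|\ell_U-\ell_{U'}|\le4\|\mu_U-\mu_{U'}\|$. For fixed $U,U'$ and $t\ge1$, the inequalities of Hoeffding and Bernstein show that each of

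$$(P-P_n)\ell_U\le C\sqrt{\frac tn},\qquad(P-P_n)(\ell_U-\ell_{U'})\le C\Big(\|\mu_U-\mu_{U'}\|_P\sqrt{\frac tn}+\frac tn\Big) \tag{9}$$

holds with probability at least $1-e^{-t}$.

Fix $s\ge1$ and put $\Lambda=\log(e+\gamma/\epsilon)$. We show that, with probability at least $1-Ce^{-s}$,

$$\Omega\le Cs^2\Big(\frac Dn+\gamma\sqrt{\log(e+d/m)}\Big)\quad\text{and}\quad\Omega\le Cs^2\Big(\frac Dn+\gamma\sqrt\Lambda\Big). \tag{10}$$

Integration over $s$ then proves the proposition.

**Step 1: a union bound.** Apply Lemma 9 and the first inequality in (9) to all sets of size at most $m$, with $t=m\log(e(d+1)/m)+s$. This gives $\Omega\le C(D/n+\sqrt{t/n}+t/n)$. As $\Omega\le1$, the last term can be absorbed in the second. The first bound in (10) follows. This step is valid for any kernel.

**Step 2: compression.** For the second bound we may assume $\gamma\le1/2$, since $\Omega\le1$. Put $J=\log(e/(\gamma\epsilon))$, and define $\delta$ by $L\delta^\alpha=\gamma\sqrt\epsilon$. The count (4) is then at most $e^{CmJ}$.

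For $|I|=2m$, let $P_I$, $\hat T_I$ and $\hat B_I$ be computed from the $n-2m\ge n/2$ observations *outside* $I$, with the same $\epsilon$.

Given $S$, take $I$ from Lemma 1 and put $U=S\cap H(I)$. Let $(b,F)$ attain $\hat T(S)$, so that $\|F\|\le\epsilon^{-1/2}$. By (5), $\|F(\Phi_S-\Phi_U)(X_i)\|\le\gamma$ for $i\notin I$. The triangle inequality gives

$$\sqrt{\hat T_I(U)}\le\sqrt{\tfrac{n}{n-2m}\hat T(S)}+\gamma .$$

Since $n/(n-2m)\le1+4\gamma^2$, it follows that $\hat T_I(U)\le\hat T(S)+6\gamma$. Using $T(S)\le T(U)$, we obtain

$$\Omega\le6\gamma+\max_{(I,U)}\big(T(U)-\hat T_I(U)\big)_+, \tag{11}$$

where the maximum is over the pairs counted in (4).

For a fixed $I$, condition on the observations in $I$. Then $H(I)$ is fixed, and the other observations remain i.i.d. We may therefore take a union bound over all pairs with $t=CsmJ$. By Lemma 9 and (9), with probability at least $1-Ce^{-s}$ every pair satisfies

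$$T(U)-\hat T_I(U)\le(P-P_I)\ell_U-\tfrac12\hat B_I(U)+C\Big(\frac Dn+s\gamma^2J\Big), \tag{12}$$

$$(P-P_I)\ell_U\le C\gamma\sqrt{sJ}. \tag{13}$$

If $\epsilon\le\gamma^{3/2}$, then $1/(\gamma\epsilon)\le(\gamma/\epsilon)^5$, so $J\le6\Lambda$. In this case (11)–(13) and $\Omega\le1$ prove (10).

From now on assume $\epsilon>\gamma^{3/2}$. Then $J\le1+\frac52\log(1/\gamma)$, and hence

$$\gamma^{1/4}J\le C. \tag{14}$$

It remains to show that, with probability at least $1-Ce^{-s}$, every pair satisfies

$$Z:=(P-P_I)\ell_U-\tfrac12\hat B_I(U)\le Cs^2\gamma\sqrt\Lambda. \tag{15}$$

**Step 3: approximating $\mu_U$.** Fix a pair and write $\hat B=\hat B_I(U)$. We may assume $Z>0$, so that $\hat B\le C\gamma\sqrt{sJ}$ by (13). Now let $(b,F)$ attain $\hat B$, and put $u=\mu_U-b-F\Phi_U$. Then

$$\|F\|^2\le\hat B/\epsilon\le C\gamma^{-1/2}\sqrt{sJ},\qquad\|b\|=\|P_I(\mu_U-F\Phi_U)\|\le1+\|F\| .$$

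Put $\Psi=(1,\Phi_U)$ and $\Theta=(b,F)$. With Hilbert–Schmidt inner products,

$$\|u\|^2=\big\langle(1,-2\Theta,\Theta^*\Theta),\ \Xi_U\big\rangle,\qquad\Xi_U=\big(\|\mu_U\|^2,\ \mu_U\otimes\Psi,\ \Psi\otimes\Psi\big).$$

We have $\|\Xi_U\|^2\le7$, so $\mathbb E\|(P-P_I)\Xi_U\|\le C/\sqrt n$ for each fixed set. The bounded differences inequality and the union bound of Step 2 give $\|(P-P_I)\Xi_U\|\le C\gamma\sqrt{sJ}$ for all pairs, with probability at least $1-e^{-s}$. On this event,

$$\|u\|_P^2\le\hat B+C\gamma\sqrt{sJ}\,(1+\|F\|^2)\le Cs\gamma^{1/2}J .$$

By (14),

$$\sqrt J\,\|u\|_P\le C\sqrt s. \tag{16}$$

**Step 4: chaining over mean abundances.** Let $l_*$ be the least integer with $2^{l_*}\ge J$. For $0\le l\le l_*$, define

$$R_l=\{j:\ \mathbb E X_j>e^{-2^l}/m\},\qquad U_l=U\cap R_l,\qquad\rho_l=\|\mu_U-\mu_{U_l}\|_P ,$$

where $X_j$ is the $j$th component of $X$. The sets $R_l$ are deterministic and increasing. The means sum to one, so $|R_l|\le me^{2^l}$. Hence $R_l$ has at most $e^{m2^{l+1}}$ subsets of size at most $m$.

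The function $\mu_{U_l}$ is the orthogonal projection of $\mu_U$ onto the functions of $X_{U_l}$. Therefore $\rho_l\le1$ and $\|\mu_{U_{l+1}}-\mu_{U_l}\|_P\le\rho_l$. The components in $U\setminus U_l$ have total mean at most $e^{-2^l}$. The projection property, (5) and Jensen's inequality thus give

$$\rho_l\le\|\mu_U-b-F\Phi_{U_l}\|_P\le\|u\|_P+L\|F\|e^{-\alpha2^l}. \tag{17}$$

Now decompose

$$\begin{aligned}(P-P_I)\ell_U={}&(P-P_n)\ell_{U_0}+\sum_{l<l_*}(P-P_n)(\ell_{U_{l+1}}-\ell_{U_l})\\&+(P_n-P_I)\ell_{U_{l_*}}+(P-P_I)(\ell_U-\ell_{U_{l_*}}).\end{aligned}$$

The four parts are bounded as follows.

- For the first, apply (9) to all subsets of $R_0$ of size at most $m$, with $t=3sm$.
- The $l$th summand is determined by $U_{l+1}$. Apply (9) to all subsets of $R_{l+1}$ of size at most $m$, with $t=sm2^{l+3}$. The failure probability at this level is at most $e^{-sm2^{l+2}}$.
- The third part is at most $8\gamma^2$.
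- For the last, use (9) and the union bound of Step 2.

Since $J\le2^{l_*}\le2J$, with probability at least $1-Ce^{-s}$ every pair satisfies

$$(P-P_I)\ell_U\le Cs\gamma\Big(1+\gamma J+\sum_{l\le l_*}2^{l/2}\rho_l\Big).$$

Use $\rho_l\le1$ when $\alpha2^{l-1}\le\log(e+L\|F\|)$. For the other $l$, (17) gives $\rho_l\le\|u\|_P+e^{-\alpha2^{l-1}}$. Consequently,

$$\sum_{l\le l_*}2^{l/2}\rho_l\le C\sqrt{\log(e+\|F\|^2)}+C\sqrt J\,\|u\|_P .$$

Finally, $e+\|F\|^2\le(e+\gamma/\epsilon)(1+\hat B/\gamma)$, so $\log(e+\|F\|^2)\le\Lambda+\hat B/\gamma$. Together with (14) and (16), this yields

$$Z\le Cs^{3/2}\gamma\sqrt\Lambda+Cs\sqrt{\gamma\hat B}-\tfrac12\hat B\le Cs^2\gamma\sqrt\Lambda .$$

This is (15). □

### A.3. Proof of Theorem 3(b)

The upper bound follows from part (a), because $\mathcal A(\epsilon)\le\epsilon$ and $|\hat T(\hat S)-T^*|\le1$. Let $\mathcal E$ denote the supremum in part (b). We bound it below by each term of $r$ in turn. Put $\theta=(1-\phi(\sqrt2))/6$, and let $v$ be the last vertex of $\Delta^{d+1}$.

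**The first term.** Let $X$ be one of the first two vertices of $\Delta^d$ with equal probabilities, and let $Y=\theta$ or $-\theta$ accordingly. Then $Y$ equals a constant minus $k_{\mathcal X}(v,X_{\{0\}})/3$. So the law is in $\mathcal P$, and $T^*=0$. For every $S$ we have $\|G_S\|_{\rm op}\le n$, and hence $M_S\succeq\frac{\epsilon}{1+\epsilon}\mathbb H$. It follows that

$$\mathcal E\ge\frac{\epsilon}{1+\epsilon}\Big(1-\frac1n\Big)\theta^2\ge c\epsilon. \tag{18}$$

**The second term.** We measure how much of a pure noise response is fitted.

**Lemma 10.** *Let $Y$ be a uniform sign independent of $X_S$, and put $\Sigma=\mathbb E[\Phi_S\otimes\Phi_S]$. Let $B$ be a bounded operator from $\mathcal H_{\mathcal X}$ to a Hilbert space with $B(\Sigma+\epsilon)B^*\preceq\mathrm{Id}$. Suppose that $h=B\Phi_S(X)$ satisfies $\mathbb E\|h\|^2=N$ and $\|h\|^2\le\bar N$ almost surely. Then*

$$1-\mathbb E\hat T(S)\ge\frac{N}{\bar N+n},\qquad\mathrm{Tr}\big(\Sigma(\Sigma+\epsilon)^{-1}\big)\ge N .$$

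*Proof.* Put $h_i=B\Phi_S(X_i)$. In (6), take $b=0$ and let $F$ be the inner product with $\lambda B^*\sum_iY_ih_i$. The expected objective is

$$1-2\lambda N+\lambda^2\Big(\mathbb E\|h\|^4+(n-1)\mathbb E\langle h,B\Sigma B^*h\rangle+n\epsilon\,\mathbb E\|B^*h\|^2\Big).$$

This is at most $1-2\lambda N+\lambda^2(\bar N+n)N$. Choose $\lambda=1/(\bar N+n)$. The second claim holds because the hypothesis on $B$ is equivalent to $B^*B\preceq(\Sigma+\epsilon)^{-1}$. □

Fix $S$ with $|S|=m$. Choose a law $Q$ that maximizes $\log\det(\mathrm{Id}+\Sigma_{Q,S}/\epsilon)$. It exists because the laws on $\Delta^d$ form a weakly compact set and $Q\mapsto\Sigma_{Q,S}$ is continuous in trace norm. Put $\Sigma=\Sigma_{Q,S}$ and $N=\mathrm{Tr}(\Sigma(\Sigma+\epsilon)^{-1})$. Differentiating toward a point mass, as in Kiefer & Wolfowitz (1960), gives

$$\langle\Phi_S(x),(\Sigma+\epsilon)^{-1}\Phi_S(x)\rangle\le N\qquad\text{for all }x .$$

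For any other law, with operator $\Sigma'$, monotonicity then gives

$$\mathrm{Tr}\big(\Sigma'(\Sigma'+\epsilon)^{-1}\big)\le\mathrm{Tr}\big((\Sigma+\Sigma')(\Sigma+\Sigma'+\epsilon)^{-1}\big)\le\mathrm{Tr}\big((\Sigma+\Sigma')(\Sigma+\epsilon)^{-1}\big)\le2N .$$

So $D\le2N$. Let $X\sim Q$, and let $Y$ be an independent uniform sign. This law is in $\mathcal P$ and has $T^*=1$. Lemma 10 with $B=(\Sigma+\epsilon)^{-1/2}$ yields

$$\mathcal E\ge\frac{N}{N+n}\ge\frac14\min\{1,D/n\}. \tag{19}$$

**A block model.** The third term and Theorem 5 use the same construction. Index $2(p+1)m\le d$ components by $(g,j,\pm)$, with blocks $1\le g\le m$ and pairs $0\le j\le p$. Set all other components to zero. Fix positive weights $a_0,\dots,a_p$ that sum to one.

Draw a uniform block $\beta$, a vector $\eta\in\{-1,1\}^{p+1}$, and a uniform sign $\tau$ independent of $(\beta,\eta)$. Assume that $\bar\eta_{gj}=\mathbb E[\eta_j|\beta=g]$ lies in $[0,3/4]$. For each $j$, let $X$ put mass $a_j$ on $(\beta,j,\tau\eta_j)$. Let $Y=\theta\tau$.

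Take any $S$ with $|S|\le m$. Let $n_0$ be the number of blocks that it misses, and $n_2$ the number that it meets at least twice. Then $n_2\le n_0$. Call a block $g$ *single* if $S$ meets it exactly once, in pair $j_g$.

Revealing $\beta$ can only lower the expected conditional variance of $Y$. Given $\beta=g$ and $X_S$, that variance is $\theta^2$ for a missed block and $\theta^2(1-\bar\eta_{gj_g}^2)$ for a single block. Since $9n_0-7n_2\ge n_0+n_2$,

$$T(S)-\frac7{16}\theta^2\ge\frac{\theta^2}{m}\Big[\frac{n_0+n_2}{16}+\sum_{g\text{ single}}\Big(\frac9{16}-\bar\eta_{gj_g}^2\Big)\Big]\ge0. \tag{20}$$

Conversely, let $S=\{(g,j_g,+):g\le m\}$, where all the $a_{j_g}$ have the same value $a$. Then $X_S=v$ if $\tau\eta_{j_\beta}=-1$, and $\|X_S-v\|=\sqrt2a$ otherwise. So the predictor $\frac34\theta\tau\eta_{j_\beta}$ is an affine function of $k_{\mathcal X}(v,X_S)$. It has the form $b+F\Phi_S$, with

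$$\|F\|=\frac{3\theta}{2(1-\phi(\sqrt2a))}\le\frac1{4a^2},\qquad(Y-b-F\Phi_S)^2=\theta^2\Big[\frac7{16}-\frac32\Big(\eta_{j_\beta}-\frac34\Big)\Big]. \tag{21}$$

The inequality uses the concavity of $t\mapsto1-\phi(\sqrt t)$. Suppose that each block has a pair with weight $1/2$ and mean $3/4$. Then (20) and (21) show that $T^*=7\theta^2/16$ and that the law is in $\mathcal P$.

**The third term.** Take $p\ge2$, $a_0=1/2$, and $a_j=1/(2p)$ for $j\ge1$. Independently of $\beta$, let all the $\eta_j$ equal $1$ with probability $3/4$. Otherwise let them be independent uniform signs, and call the observation *noisy*. Every $\bar\eta_{gj}$ equals $3/4$.

The number $N$ of noisy observations in a given block is binomial with parameters $n$ and $1/(4m)$. Given $N$, let $Z_1,\dots,Z_p$ be independent sums of $N$ uniform signs. Choose the empirically best $j_g\in\{1,\dots,p\}$ in each block, and insert (21) in (6). This gives

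$$\mathcal E\ge T^*-\mathbb E\hat T(\hat S)\ge\frac{3\theta^2m}{2n}\,\mathbb E\max_jZ_j-\epsilon p^4. \tag{22}$$

We check the standard estimate

$$\mathbb E\big[\max_jZ_j\,\big|\,N\big]\ge c\min\{N,\sqrt{N\log p}\}. \tag{23}$$

For $N\ge1$, put $q=\min\{N,\max\{1,\lfloor\log_{11}p\rfloor\}\}$. Split the signs into $q$ groups of size at least $N/(2q)$. By the Paley–Zygmund inequality, a group sum is at least half the square root of its size with probability at least $3/32>1/11$. Thus $Z_j\ge\sqrt{Nq/8}$ with probability at least $1/(11p)$. With probability bounded below, this happens for some $j\ge2$ while $Z_1\le0$. Since $Z_1$ is centered and $\max_jZ_j-Z_1\ge0$, (23) follows.

The function $\psi(x)=(1+x/\log p)^{-1/2}$ is convex and decreasing, and the minimum in (23) is at least $N\psi(N)$. If $N'$ is binomial with parameters $n-1$ and $1/(4m)$, Jensen's inequality gives

$$\mathbb E[N\psi(N)]=\frac n{4m}\,\mathbb E\psi(1+N')\ge\frac n{4m}\,\psi\Big(1+\frac n{4m}\Big).$$

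So (22) implies

$$\mathcal E\ge c\min\{1,\gamma\sqrt{\log p}\}-\epsilon p^4. \tag{24}$$

Put $x=\min\{d/m,\gamma/\epsilon\}$, and let $x_0$ be a large constant. We claim that

$$\mathcal E\ge c\min\{1,\gamma\sqrt{\log(e+x)}\}. \tag{25}$$

The choice $p=2$ is allowed because $d\ge6m$. Combined with (18), it gives $\mathcal E\ge c\min\{1,\gamma\}$. This proves (25) when $\gamma\ge1$ or $x\le x_0$.

Otherwise take $p=\lfloor x^{1/8}\rfloor$. Then $2(p+1)m\le d$ and $\epsilon p^4\le\gamma x^{-1/2}$. For large $x_0$, this is at most half the first term in (24), and (25) follows again. Together, (18), (19) and (25) give $\mathcal E\ge c\min\{1,r\}$. □

### A.4. Proof of Corollary 4

Both (7) and $r\to0$ imply $\gamma\to0$. For $\gamma\le1$, the logarithms in (2) and (7) differ by at most $\log(1/\gamma)$. Since $\gamma^2\log(1/\gamma)\to0$, condition (7) is equivalent to $r\to0$. Part (b) now follows from Theorem 3(b), as the error is bounded by one.

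For part (a), put $Y'=Y\,1\{\|Y\|\le R\}$, and let $\Omega'$ be the corresponding version of $\Omega$. By scaling and Proposition 8, $\mathbb E\Omega'\to0$ for each $R$. For fixed $d$, Step 1 of that proposition gives the same conclusion for any universal kernel.

As functions of the response, $\sqrt{T(S)}$ and $\sqrt{\hat T(S)}$ are seminorms bounded by the $L^2(P)$ and $L^2(P_n)$ norms, respectively. Since $(T-\hat T)_+\le2\sqrt T(\sqrt T-\sqrt{\hat T})_+$,

$$\mathbb E\Omega\le2\|Y\|_P\Big(\sqrt{\mathbb E\Omega'}+2\|Y-Y'\|_P\Big).$$

Let $n\to\infty$ and then $R\to\infty$. Uniform integrability gives $\mathbb E\Omega\to0$. The deduction of Theorem 3(a) from a bound on $\mathbb E\Omega$ did not use boundedness, so part (a) follows. □

### A.5. Proof of Theorem 5

For $\epsilon=\gamma$ we have $D/n\le1/(n\gamma)\le\gamma$, so $r\le C\gamma$. Theorem 3(a) gives the upper bound.

For the lower bound, use the block model with $p=1$ and $a_0=a_1=1/2$. Let $\omega\in\{0,1\}^m$ and $0<h\le1/16$. Given $\beta=g$, let $\eta_0$ and $\eta_1$ be independent, with mean $3/4$ at index $\omega_g$ and mean $3/4-h$ at the other index. Each resulting law $P_\omega$ is in $\mathcal P$.

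From $\tilde S$, define $\tilde\omega_g=j_g$ for single blocks and $\tilde\omega_g=0$ for the others. Since $9/16-(3/4-h)^2\ge h$, (20) gives

$$T(\tilde S)-T^*\ge\frac{\theta^2h}{m}\,\big|\{g:\tilde\omega_g\ne\omega_g\}\big| .$$

If $\omega$ and $\omega'$ differ in one coordinate, then $\mathrm{KL}(P_\omega^{\otimes n}\|P_{\omega'}^{\otimes n})\le Cnh^2/m$. Take $h=c\gamma$ with $c$ small. Pinsker's inequality bounds the total variation distance by $1/2$.

We finish with Assouad's argument (Tsybakov, 2009, Chapter 2). Under a uniform prior on $\omega$, each coordinate is misidentified with probability at least $1/4$. The average regret is therefore at least $\theta^2h/4$. □

### A.6. Proof of Corollary 6

For the Gaussian kernel, put $q_\epsilon=\log(1/\epsilon)/\log\log(1/\epsilon)$. For the Matérn kernel, put $q_\epsilon=\epsilon^{-1/(2\nu+m)}$. For $|S|=m$, we identify the range of $X_S$ with $\Delta^m$.

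**Lemma 11.** *Fix $m$ and one of these kernels. For small $\epsilon$, $D_m(\epsilon)\asymp q_\epsilon^m$. Moreover, every $m$-dimensional cube in $\Delta^m$ carries a law of $X_S$, independent of $\epsilon$, for which Lemma 10 applies with $N\asymp\bar N\asymp q_\epsilon^m$. The constants may depend on $m$ and on the cube.*

*Proof.* Identify the affine hull of $\Delta^m$ isometrically with $\mathbb R^m$, so that the cube is $[-a,a]^m$.

For the upper bounds, suppose that all feature vectors lie within distance $\rho$ of a subspace of dimension $N_0$. Then the eigenvalues of $\Sigma_{Q,S}$ beyond the $N_0$th sum to at most $\rho^2$. Hence $D\le N_0+\rho^2/\epsilon$.

For the lower bounds, we find functions $h_\kappa$ in the RKHS, indexed by $\kappa\in\{0,\dots,q-1\}^m$ with $q\asymp q_\epsilon$. They are uniformly bounded on the cube, their second moments are bounded below, and

$$\mathbb E\Big(\sum_\kappa w_\kappa h_\kappa\Big)^2\le\|w\|^2,\qquad\epsilon\Big\|\sum_\kappa w_\kappa h_\kappa\Big\|^2\le\|w\|^2\qquad\text{for all }w. \tag{26}$$

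Lemma 10 then applies to $Bf=(\langle h_\kappa,f\rangle/\sqrt2)_\kappa$, and it also gives $D\ge N$.

*Gaussian kernel.* Let $\phi(t)=e^{-\lambda t^2}$. Then $k_{\mathcal X}(z,z')=\sum_\kappa e_\kappa(z)e_\kappa(z')$, where

$$e_\kappa(z)=e^{-\lambda\|z\|^2}(2\lambda)^{|\kappa|/2}z^\kappa/\sqrt{\kappa!}.$$

Keeping the terms with $|\kappa|<q$ gives $N_0\le q^m$ and $\rho^2\le C^q/q!$. For $q=\lceil2q_\epsilon\rceil$ and small $\epsilon$, we have $\rho^2\le\epsilon$. This proves the upper bound.

For the lower bound, use the product arcsine law on the cube. Let $h_\kappa$ be $e^{-\lambda\|z\|^2}$ times the orthonormal product Chebyshev polynomial of index $\kappa$. These polynomials are bounded by $2^{m/2}$ on the cube, and their monomial coefficients are bounded by $C^q$. Expanding in the $e_\kappa$ gives

$$\Big\|\sum_\kappa w_\kappa h_\kappa\Big\|^2\le C^q(q!)^m\|w\|^2 .$$

Thus (26) holds with $q=\lfloor q_\epsilon/(2m)\rfloor$ for small $\epsilon$.

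*Matérn kernel.* The RKHS on $\mathbb R^m$ is the Sobolev space of order $s=\nu+m/2$, with an equivalent norm (Wendland, 2005, Chapter 10). Multiply $f$ by a smooth cutoff equal to one on $\Delta^m$, and expand the product in a Fourier series on a larger cube. By Cauchy–Schwarz, truncation at frequency $q$ has uniform error at most $Cq^{m/2-s}\|f\|$. The Fourier coefficients are bounded linear functionals of $f$. So we may take $N_0=(2q+1)^m$ and $\rho=Cq^{m/2-s}$, and $q=\lceil q_\epsilon\rceil$ gives the upper bound.

For the lower bound, use the uniform law on the cube. Let $h_\kappa$ be the orthonormal product cosines times the cutoff. Then $\|\sum w_\kappa h_\kappa\|\le Cq^s\|w\|$, so (26) holds with $q=\lfloor cq_\epsilon\rfloor$. □

In the first two rows of the table, the stated condition is equivalent to $q_\epsilon^m=o(n)$, and hence to $D=o(n)$. It also implies $\log(1/\epsilon)=o(n)$, which gives the last condition in (7).

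In the third row, $n\epsilon\to\infty$ gives $D\le1/\epsilon=o(n)$ and $m\log(e+1/\epsilon)=o(n)$.

For the converse, fix an integer $q>1/\zeta$. For large $n$, the simplex $\Delta^m$ contains $n$ distinct points that each have $q$ coordinates equal to $1/q$. Expand each Gaussian in the mixture $\phi$ into monomials in these coordinates, and retain only the squarefree monomials of degree $q$. Each is nonzero at no more than one of the points. So the Gram matrix of the points is at least $c_q\,\mathrm{Id}$, where

$$c_q=\int e^{-2\lambda/q}(2\lambda/q^2)^q\,\pi(d\lambda)>0 .$$

The uniform law on these points gives $D\ge nc_q/(c_q+n\epsilon)$. Thus $D=o(n)$ forces $n\epsilon\to\infty$. □

### A.7. Proof of Proposition 7

Let $\tau_1,\dots,\tau_m$ be independent uniform signs. Form $m$ pairs of components. In the $j$th pair, put mass $1/(2m)$ on the component indicated by $\tau_j$. Let $Y$ be a sign with $\mathbb E[Y|\tau]=a\prod_j\tau_j$, where $a\in(0,1)$ is chosen below.

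Distribute the remaining mass $1/2$ over $m+1$ further components, independently of $(\tau,Y)$. Let $S_0$ consist of the first $m$ of them. The possible values of $X_{S_0}$ contain an $m$-dimensional cube, and we give $X_{S_0}$ the law from Lemma 11.

By Lemmas 10 and 11, there is a $c_0>0$, independent of $a$, such that $\mathbb E\hat T(S_0)\le1-c_0$ along a subsequence. Since $0\le\hat T\le1$, along that subsequence

$$\mathbb P\big(\hat T(S_0)\le1-c_0/2\big)\ge c_0/2 .$$

Choose $a^2=c_0/4$. If a set $S$ of size at most $m$ meets all $m$ pairs, then it is sufficient, $T(S)=1-a^2$, and $X_S$ takes $2^m$ values. Lemma 9 with $N=2^m$ and the law of large numbers give $\hat T(S)\ge1-c_0/4-o_P(1)$.

There are finitely many such sets. Along the subsequence, $\hat S$ therefore misses a pair with probability at least $c_0/2-o(1)$. For every $S$ that misses a pair, $X_S$ is independent of $Y$. □
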